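# The Price of Periodicity: Extra Gradient and Optimistic Gradient Have Last-Iterate Rate $T^{-\Theta(1/n)}$ in Periodic Multi-Player Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The extra gradient (EG) and optimistic gradient (OG) algorithms have last-iterate rate $O(1/\sqrt T)$ in monotone games, and they keep it when the game converges quickly to a monotone limit. Chen & Yu (2025) asked whether periodic games behave similarly. We show that a polynomial rate survives, but that its exponent is inversely proportional to the dimension. In every periodic smooth monotone game with a common equilibrium on a closed convex subset of $\mathbb R^n$, both algorithms with a constant step size have tangent residual $O((p/T)^{\gamma/n})$. Here $p$ is the period, and $\gamma>0$ depends only on the normalized step size. This is optimal up to a constant factor in the exponent. For EG, the lower bound holds for two alternating convex-concave zero-sum games and arbitrarily small step sizes. We also construct a single multi-player game on which the slow rate occurs infinitely often. The best iterate has rate $O(1/\sqrt T)$ in every dimension, so this curse of dimensionality is specific to the last iterate.

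## 1 Introduction

This paper studies learning in monotone games whose cost functions repeat periodically. In a time-invariant monotone game, the last iterates of EG (Korpelevich (1976)) and OG (Popov (1980)) converge at rate $O(1/\sqrt T)$ in every dimension (Gorbunov et al. (2022); Cai et al. (2022)), and Golowich et al. (2020) give a matching lower bound for EG. Chen & Yu (2025) extended the upper bound to games that approach a monotone limit fast enough. These upper bounds are proved by finding one good iterate and showing that a potential function cannot increase much afterwards.

A periodic game never settles down, and its residual can increase greatly. Feng et al. (2023) proved that EG converges in unconstrained bilinear periodic games, at a linear rate that depends on the payoff matrices. Feng et al. (2024) proved asymptotic convergence of the entropic version in matrix games with a unique, fully mixed common equilibrium. These results give no last-iterate rate for general monotone games, and Chen & Yu (2025) list periodic games as an open direction. We therefore ask:

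> *How fast do the last iterates of EG and OG converge in periodic monotone games with a constant step size?*

**Our contribution.** We show that the answer is $T^{-\Theta(1/n)}$, where $n$ is the dimension of the joint action space.

- Theorem 1 gives the rate $O((p/T)^{\gamma/n})$ for any period and any closed convex action set. No error bound or strong monotonicity is assumed.
- Theorem 2 gives the lower bound $(p/T)^{500/n+o(1)}$ for two-player convex-concave games with $n\ge1000$. In the worst case, $p\,\varepsilon^{-\Theta(n)}$ rounds are thus necessary and sufficient for the residual to stay below a small $\varepsilon$. No dimension-free polynomial rate exists.
- Theorem 3 gives one fixed game whose residual exceeds $T^{-250/n}$ infinitely often. Allowing game-dependent constants therefore does not change the order of the exponent.

**Organization.** Section 2 sets up the model. Sections 3 and 4 state the upper and lower bounds and explain their proofs. Section 5 concludes. Complete proofs are in the appendices.

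### 1.1 Related work

**Related works on periodic games.** Fiez et al. (2021) prove recurrence of continuous-time dynamics in periodic zero-sum games. Hadiji et al. (2024) give tracking bounds for strongly monotone periodic problems. For randomly sampled operators with a common zero, Yoon et al. (2026) bound the time-averaged squared residual of a variant of EG.

**Related convergence rates and techniques.** EG and OG are often viewed as approximations of the proximal point method (Monteiro & Svaiter (2010); Mokhtari et al. (2020)). Lemma 1 builds on the relative-error estimate of the first of these papers. Reich & Zalas (2023) prove a dimension-free rate for cyclic projections, and their argument also covers the proximal point method (Remark 1). Chains of blocks, each driving the next, appear in lower bounds for optimistic multiplicative weights in time-invariant games (Dagan et al. (2026); arXiv:2612.26146). The latter obtains dimension-dependent best-iterate exponents. Our chain uses a different mechanism, which requires the game to vary.

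## 2 Notations and Preliminaries

Let $\mathcal Z\subseteq\mathbb R^n$ be the closed convex set of action profiles, with projection $\Pi_{\mathcal Z}$ and normal cones $N_{\mathcal Z}(z)$. In round $t$, player $i$ has cost $f_t^{(i)}$, and $F_t=(\nabla_{z^{(i)}}f^{(i)}_t)_i$ is the gradient feedback.

**Assumption 1** (Periodic monotone game) *Each $F_t$ is $L$-Lipschitz, satisfies $\langle F_t(z)-F_t(z'),z-z'\rangle\ge0$ on $\mathcal Z$, and $F_{t+p}=F_t$.*

**Assumption 2** (Common equilibrium) *Some $z^*\in\mathcal Z$ satisfies $-F_t(z^*)\in N_{\mathcal Z}(z^*)$ for all $t$.*

Assumption 2 also holds in the models of Feng et al. (2023; 2024). We write $D$ for an upper bound on $\|z_0-z^*\|$.

**Learning algorithms.** Both algorithms have the form
$$w_t=\Pi_{\mathcal Z}[z_t-\eta F_t(u_t)],\qquad z_{t+1}=\Pi_{\mathcal Z}[z_t-\eta F_t(w_t)].\tag{1}$$
EG uses $u_t=z_t$ and $0<\eta L<1$. OG uses $u_t=w_{t-1}$, with $w_{-1}=z_0$, and $0<\eta L<1/2$. We set $\nu=(1-\eta^2L^2)/4$ for EG and $\nu=(1-4\eta^2L^2)/4$ for OG.

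This is the form of OG used by Chen & Yu (2025), in which both evaluations use the current game. The form that reuses $F_{t-1}(w_{t-1})$ can diverge in periodic games (Feng et al. (2023)).

**Tangent residual.** Let $r^{tan}_F(z)=\min_{c\in N_{\mathcal Z}(z)}\|F(z)+c\|$, as in Cai et al. (2022). The error of the action produced in round $t$ is
$$\mathrm{Res}_t=r^{tan}_{F_t}(z_{t+1})\ \text{ for EG},\qquad \mathrm{Res}_t=r^{tan}_{F_t}(w_t)\ \text{ for OG}.$$

## 3 Last-Iterate Convergence Results of the EG and OG Algorithms

We first compare two rounds in which the same game is played. We then show that a large final residual prevents the earlier iterates from returning close to one another. A packing argument finishes the proof. Assumptions 1 and 2 hold throughout, and the proofs are in Appendix A.

### 3.1 Best-iterate convergence

Define
$$a_t=z_t-w_t,\qquad e_t=\eta\big(F_t(u_t)-F_t(w_t)\big),\qquad e_{-1}=0,\qquad \Delta_t=\|a_t\|^2+\|e_t\|^2.$$

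**Lemma 1** *We have $\eta\,\mathrm{Res}_t\le3\sqrt{\Delta_t}$. There is a constant $\mu\in[0,2]$ such that, whenever $F_t=F_{t'}$,*
$$\|z_{t+1}-z_{t'+1}\|^2+\mu\|e_t\|^2+\nu\Delta_t\le\|z_t-z_{t'}\|^2+\mu\|e_{t-1}\|^2+\tfrac2\nu\Delta_{t'}.\tag{2}$$
*This also holds with $z_{t'},z_{t'+1}$ replaced by $z^*$ and $\Delta_{t'}$ by $0$.*

Summing the version with $z^*$ gives
$$\|z_t-z^*\|\le D,\qquad \sum_{t\ge0}\Delta_t\le D^2/\nu.\tag{3}$$
In particular, $\min_{t<T}\mathrm{Res}_t\le 3D/(\eta\sqrt{\nu T})$.

### 3.2 Separation of the iterates

Fix $T\ge p$ and count periods backwards from the end. For $0\le k\le M:=\lfloor (T+1)/p\rfloor$, put
$$X_k=z_{T+1-kp},\qquad S(k)=\sum_{t=T+1-kp}^{T}\Delta_t.$$

**Lemma 2** *Let $H\le M$.*

*(a) If $0\le k<k'$, $l\ge0$ and $k'+l\le H$, then*
$$\|X_{k+l}-X_{k'+l}\|^2\ge\|X_k-X_{k'}\|^2-\tfrac4\nu S(H).$$

*(b) If $1\le h\le k$ and $k+h\le k'\le H$, then*
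$$\|X_k-X_{k'}\|^2\ge\nu S(h)-\tfrac4\nu\big(S(H)-S(h)\big).$$

### 3.3 Last-iterate convergence

**Theorem 1** (Last-iterate convergence) *There are $C,\gamma>0$, depending only on $\nu$, such that EG and OG satisfy*
$$\mathrm{Res}_T\le \frac{CD}{\eta}\Big(\frac pT\Big)^{\gamma/n}\qquad\text{for all }T\ge p.$$

By Lemma 2(a), a well-separated set of iterates stays separated when it is shifted into the past. By Lemma 2(b), different shifts are separated from each other while $S$ is almost constant. The number of separated iterates thus grows in proportion to elapsed time, except for a loss of $e^{O(n)}$ whenever $S$ grows by a constant factor. All these iterates must fit in a ball of radius $D$.

## 4 Lower Bounds for the EG and OG Algorithms

### 4.1 Two alternating operators

**Lemma 3** *For every $\sigma>0$ there are $C,M_0$ with the following property. For all integers $d\ge480$ and $M\ge M_0$, there are convex functions $\varphi_0,\varphi_1$ on $\mathbb R^d$ and a skew-symmetric matrix $A$ such that:*

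*(a) $\nabla\varphi_i(0)=0$ and $\mathrm{Lip}(\nabla\varphi_i)+\|A\|\le\sigma$.*

*(b) Let unconstrained EG with $\eta=1$ use $F^0=\nabla\varphi_0$ in even rounds and $F^1=\nabla\varphi_1+A$ in odd rounds. For some $z_0$ of norm $\sqrt2$ and some odd $\tau\ge2M$,*
$$\|F^1(z_\tau)\|\ge M^{-240/d}e^{-C(\log\log M)^2}.$$

The proof, in Appendix B, builds a chain of clocks. Each clock has several rotating hands. When they align, they start a period-two oscillation in an auxiliary coordinate. The oscillation makes one convex penalty active at the first query of a round and inactive at the second. This mismatch amplifies the next clock, whose time scale is the square root of the previous one. Each level loses little amplitude when it has many hands, so the last level produces a large residual at a late time.

### 4.2 Tightness of the exponent

In both theorems, $\eta$ is any step size allowed in Section 2, and $p\ge2$ for EG or $p\ge4$ for OG. The proofs are in Appendix C.

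**Theorem 2** (Worst-case lower bound) *There is $C$, depending only on $\eta L$, such that the following holds for $n\ge1000$, $T\ge Cp$ and $D>0$. Some two-player zero-sum convex-concave game on $\mathbb R^n$ satisfies Assumptions 1 and 2 and has an initial point with $\|z_0-z^*\|\le D$ and*
$$\mathrm{Res}_T\ge\frac D\eta\Big(\frac pT\Big)^{500/n}e^{-C(\log\log(T/p))^2}.$$

**Theorem 3** (Lower bound for a fixed game) *For every $n\ge500$, some $n$-player game on $\mathbb R^n$ satisfies Assumptions 1 and 2, has a unique common equilibrium, and has an initial point with*
$$\limsup_{T\to\infty}\ T^{250/n}\,\mathrm{Res}_T=\infty.$$

**Remark 1** The proximal point method $z_{t+1}=\Pi_{\mathcal Z}[z_t-\eta F_t(z_{t+1})]$ has a dimension-free rate, by the argument of Reich & Zalas (2023, Section 3). Its steps are firmly nonexpansive, so $\sum_t\|z_{t+1}-z_t\|^2\le D^2$ and $\|z_{t+p}-z_t\|$ is non-increasing. Hence $\|z_T-z_{T-p}\|^2\le pD^2/\lfloor T/p\rfloor$, and
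$$\|z_T-z_{T-1}\|^2\le\|z_{T-p}-z^*\|^2-\|z_T-z^*\|^2\le2D\|z_T-z_{T-p}\|.$$
Its residual is therefore $O(D\sqrt p\,T^{-1/4}/\eta)$. By Theorem 2, EG and OG do not inherit this rate at any step size allowed in Section 2.

## 5 Conclusions

Periodic monotone games with a common equilibrium always have a polynomial last-iterate rate under EG and OG, and the optimal exponent has order $1/n$. We have not optimized the constants. The exact exponent in each dimension remains open, as does the smallest dimension in which the rate $O(1/\sqrt T)$ fails. We also do not know whether the curse of dimensionality occurs in periodic matrix games on simplices.

## A Omitted Proofs for Last-Iterate Convergence

Auxiliary notation is local to each appendix.

### A.1 Proof of Lemma 1

Put $b_t=z_{t+1}-w_t$. By (1),
$$c_t:=z_t-\eta F_t(w_t)-z_{t+1}\in N_{\mathcal Z}(z_{t+1}),\qquad c_t':=z_t-\eta F_t(u_t)-w_t\in N_{\mathcal Z}(w_t).$$
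Let $\epsilon_t=\langle c_t,b_t\rangle\ge0$. Since $c_t-c'_t=e_t-b_t$ and $\langle c'_t,b_t\rangle\le0$,
$$\|b_t\|^2+2\epsilon_t\le2\langle e_t,b_t\rangle-\|b_t\|^2\le\|e_t\|^2.\tag{4}$$
In particular, $\|b_t\|\le\|e_t\|$. The residual bound now follows from
$$\eta F_t(w_t)+c_t'=a_t-e_t,\qquad \eta F_t(z_{t+1})+c_t=a_t-b_t+\eta\big(F_t(z_{t+1})-F_t(w_t)\big).$$

Let $v_t=z_t-z_{t+1}=a_t-b_t=\eta F_t(w_t)+c_t$. Expanding squares gives
$$\|z_t-z_{t'}\|^2-\|z_{t+1}-z_{t'+1}\|^2=\|a_t-a_{t'}\|^2-\|b_t-b_{t'}\|^2+2\langle v_t-v_{t'},w_t-w_{t'}\rangle.$$
We have $\langle c_t,w_t-w_{t'}\rangle=-\epsilon_t+\langle c_t,z_{t+1}-w_{t'}\rangle\ge-\epsilon_t$, and likewise with $t,t'$ exchanged. By monotonicity, $\langle v_t-v_{t'},w_t-w_{t'}\rangle\ge-\epsilon_t-\epsilon_{t'}$. Using (4) and then Young's inequality,
$$\begin{aligned}\|z_{t+1}-z_{t'+1}\|^2-\|z_t-z_{t'}\|^2&\le-\|a_t-a_{t'}\|^2+(\|e_t\|+\|e_{t'}\|)^2\\&\le-(1-\nu)\|a_t\|^2+(1+\nu)\|e_t\|^2+\tfrac2\nu\Delta_{t'}.\end{aligned}\tag{5}$$

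For EG, $\|e_t\|\le\eta L\|a_t\|$. For OG, $\|e_t\|\le\eta L\|w_{t-1}-w_t\|\le\eta L(\|a_t\|+\|e_{t-1}\|)$. Thus
$$\|e_t\|^2\le\alpha\|a_t\|^2+\beta\|e_{t-1}\|^2,$$
where $(\alpha,\beta)$ is $(\eta^2L^2,0)$ for EG and $(2\eta^2L^2,2\eta^2L^2)$ for OG. In both cases $\alpha/(1-\beta)\le\alpha+\beta=1-4\nu$. With $\mu=(1+2\nu)\beta/(1-\beta)\le2$, it follows that
$$(1+2\nu+\mu)\|e_t\|^2\le(1-2\nu)\|a_t\|^2+\mu\|e_{t-1}\|^2.$$
Together with (5), this proves (2). The constant sequence $z^*$ satisfies (1) with $a=e=0$, so the same computation proves the last claim. $\square$

### A.2 Proof of Lemma 2

Let $0\le l\le k<k'\le M$. Sum (2) over $lp$ consecutive pairs of rounds, starting at $t=T+1-kp$ and $t'=T+1-k'p$. The initial term $\mu\|e_{t-1}\|^2$ is at most $\frac2\nu(S(k+1)-S(k))$. Hence
$$\begin{aligned}&\|X_{k-l}-X_{k'-l}\|^2+\nu\big(S(k)-S(k-l)\big)\\&\qquad\le\|X_k-X_{k'}\|^2+\tfrac2\nu\big(S(k+1)-S(k)\big)+\tfrac2\nu\big(S(k')-S(k'-l)\big).\end{aligned}$$
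If $k'\le H$, both differences on the right are at most $S(H)$. Renaming the indices gives (a). For (b), take $l=k$. Then $S(k)\ge S(h)$, and both differences on the right are at most $S(H)-S(h)$. $\square$

### A.3 Proof of Theorem 1

Since $\eta\,\mathrm{Res}_T\le3\sqrt{S(1)}$, we may assume $S(1)>0$. Let $\kappa=\nu^2/8$ and $h_0=1$. Let $h_{i+1}$ be the least $k\le M$ with $S(k)>(1+\kappa)S(h_i)$. If there is none, set $I=i+1$ and $h_I=M+1$, and stop. Put
$$S_i=S(h_i)\ \ (i<I),\qquad S_I=D^2/\nu,\qquad\rho_i=3\sqrt{S_i/\nu}.$$
The sequence $S_i$ is non-decreasing by (3).

Call a set of indices *$\rho$-separated* if its points $X_k$ have pairwise distances at least $\rho$. Let $N_i$ be the largest size of a $\rho_i$-separated subset of $\{0,\dots,h_i-1\}$. Then $N_0=1$. Also $N_I=1$, because $\rho_I>2D$.

Fix $i<I$, a set $P$ attaining $N_i$, and $H=h_{i+1}-1$. Then $S(H)\le(1+\kappa)S_i\le2S_i$. The translates
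$$P+(2j-1)h_i,\qquad 1\le j\le\lfloor h_{i+1}/(2h_i)\rfloor,$$
lie in $[h_i,H]$. Within one translate, Lemma 2(a) gives squared distances at least $9S_i/\nu-8S_i/\nu=S_i/\nu$. Indices in different translates differ by more than $h_i$, so Lemma 2(b) gives squared distances at least $\nu S_i-4\kappa S_i/\nu=\nu S_i/2$.

Take the union of the translates, or $P$ itself if there are none. This is a $\varrho$-separated subset of $\{0,\dots,H\}$, where $\varrho=\sqrt{\nu S_i/2}$. It has at least $N_ih_{i+1}/(4h_i)$ elements.

Its points are covered by the balls of radius $\rho_{i+1}$ around a maximal $\rho_{i+1}$-separated subset. By comparing volumes, each ball contains at most $(3\rho_{i+1}/\varrho)^n$ of them. With $C_1=2592/\nu^2$, we obtain
$$N_{i+1}\ge N_i\,\frac{h_{i+1}}{h_i}\Big(C_1\frac{S_{i+1}}{S_i}\Big)^{-n/2}.$$

Multiplying over $i$ gives $M+1\le(C_1^IQ)^{n/2}$, where $Q=D^2/(\nu S(1))$. By construction, $(1+\kappa)^{I-1}\le Q$. Define $\gamma$ by $1/\gamma=1+\log C_1/\log(1+\kappa)$. Then
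$$T/p\le M+1\le(C_1Q^{1/\gamma})^{n/2}.$$
Therefore $\sqrt{S(1)}\le C_1^{\gamma/2}\nu^{-1/2}D\,(p/T)^{\gamma/n}$. $\square$

## B Proof of Lemma 3

In this appendix, $O(\cdot)$ hides only absolute constants and may denote complex numbers or vectors. Fix $s>0$ with $5s\le\sigma$ and smaller than a sufficiently small absolute constant. We identify $\mathbb C$ with $\mathbb R^2$.

Time $t$ now counts periods: period $t$ consists of the even round $2t$ and the odd round $2t+1$. The value of a variable $x$ at the start of period $t$ is $x(t)$. Each round has a *first query* $z$ and a *second query* $w=z-F(z)$.

### B.1 Parameters

Let $J\ge5$, and let $B\ge B_0^J$ be an even integer, where $B_0\ge e$ is large in terms of $s$. For $1\le j\le J+1$, set
$$K_j=B^{2^{J+1-j}},\qquad t_j=4(K_1+\dots+K_j),\qquad \ell=\log K_1,\qquad\mu=\frac1{100K_1}.$$
Thus $K_j=K_{j+1}^2$ and $K_{J+1}=B$. For $1\le j\le J$, set
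$$m_j=\lceil2^{J+(1-j)/2}\rceil,\quad b_j=\max\{2,B^{2^{(1-j)/2}}\},\quad g_j=\frac{14\ell}{K_j},\quad\theta_j=\sqrt{\frac{2g_j}s},\quad\theta_j'=\frac{3\theta_j}s.$$
Starting from $\delta_0=1$, define
$$r_j=\frac{s\delta_{j-1}}{\sqrt{K_j}}\quad(j\le J+1),\qquad R_j=\frac{sr_j}{16\theta_j},\quad\delta_j=\frac{R_j}{m_jb_j^2}\quad(j\le J).$$

We have $m_j\le2^J$ and $\ell=2^J\log B$. Since $j+5\le2J$, we also have $b_j^2\le\sqrt{K_{j+1}}$. Choose $B_0$ so that $B\ge B_0^J$ implies $\log B\ge1/s$ and $\sqrt B\ge s^{-4}4^J\log B$. Then
$$\ell\ge1/s,\qquad K_{j+1}\ge s^{-4}\ell\,m_jb_j^2,\qquad b_j^{m_j}\ge K_j.\tag{6}$$
In particular, $\theta_j=O(s^4)$, $g_j=O(s^4/K_{j+1})$ and $R_j\le1$. Moreover,
$$\frac{R_j}{K_{j+1}}=O(s\delta_j),\qquad\frac{\theta_jr_j}{s}=\frac{32g_jR_j}{s^3}=O\Big(\frac{s\delta_j}{K_{j+1}}\Big).\tag{7}$$

### B.2 The clock and the amplifier

Fix $j\le J$. We omit this subscript when it is clear. Define the ideal clock $Y_j(t)\in\mathbb C^m$ and its reading by
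$$\omega_k=\frac{b^{-k}}{4K_{j+1}},\qquad Y_{jk}(t)=\frac R{\sqrt m}e^{i\omega_k(t-t_{j+1})},\qquad\pi_j(y)=\frac1{\sqrt m}\operatorname{Re}\sum_{k=1}^my_k.$$

**Lemma 4** *Let $u=t_{j+1}-t$. If $4K_{j+1}\le u\le K_j$, then $\pi_j(Y_j(t))\le R-\delta/3$. If $0\le u\le K_{j+1}$, then $\pi_j(Y_j(t))\ge R-\delta/24$.*

*Proof.* The reading is $R-\frac Rm\sum_k(1-\cos u\omega_k)$. In the first case, $u\omega_1\ge1/b$ and $u\omega_m\le1$ by (6). So some $u\omega_k$ lies in $[1/b,1]$, and its term in the sum is at least $1/(3b^2)$. In the second case, the sum is at most $\sum_kb^{-2k}/32\le1/(24b^2)$. $\square$

Define a linear map $E$ on $\mathbb C^2$ by $E(y,q)=(y-s\theta W,\ q-sW)$, where
$$W=(1-s-s\theta^2)(q+\theta y)-s(1+\theta\theta')(q+\theta'y).\tag{8}$$

**Lemma 5** *For each $k$ there are $\alpha_k,\beta_k\in\mathbb C$ such that, with $\zeta_k=1-\alpha_k+\alpha_k^2$, the map $\operatorname{diag}(\zeta_k,1-s+s^2)E$ has eigenvector $(1,\beta_k)$ with eigenvalue $e^{g+i\omega_k}$. They satisfy*
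$$\operatorname{Re}\alpha_k\ge g/2,\qquad|\alpha_k|\le1/K_{j+1},\qquad|\zeta_k-e^{i\omega_k}|\le2g,\qquad|\beta_k|\le2\theta.$$

*Proof.* Write $\Lambda=e^{g+i\omega_k}=1+O(s^4)$. At $(y,q)=(1,\beta)$, (8) reads $W=A_1\beta+A_0$, with $A_1=1+O(s)$ and $A_0=-\theta(2+O(s))$. The second eigenvector equation is
$$\beta=-A_2W,\qquad A_2=\frac{s(1-s+s^2)}{\Lambda-1+s-s^2}=1+O(s).$$
It is solved by $W=A_0/(1+A_1A_2)=-\theta(1+O(s))$, which gives $\beta_k=\theta(1+O(s))$. Since $s\theta^2=2g$, the first equation holds with
$$\zeta_k=\Lambda/(1-s\theta W)=\exp\big(i\omega_k-g+O(sg)\big).$$
Take $\alpha_k=(1-\sqrt{4\zeta_k-3})/2$, using the principal square root. Then $\alpha_k=1-\zeta_k+O(|1-\zeta_k|^2)$. As $\omega_k^2\le1/K_j\le sg$, this gives $\alpha_k=g-i\omega_k+O(sg)$. The stated bounds follow. $\square$

### B.3 The two operators

The coordinates are a timer $h\in\mathbb R$, a variable $y_0\in\mathbb R$, variables $x_1,\dots,x_{J+1}\in\mathbb R$, and $y_j,q_j\in\mathbb C^{m_j}$ for $1\le j\le J$. The vectors $y_{J+1},q_{J+1}$ are empty. The real dimension is $J+3+4\sum_jm_j\le15\cdot2^J$. Initially $h=y_0=1$, and all other coordinates are zero.

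**Even rounds.** Let $\mathcal K=\{(x,v):\|v\|\le x\}$ and $c_j=r_j/s+r_j/2$. Define
$$\varphi_0=\frac s2\sum_{j=1}^{J+1}\Big(x_j^2+\|q_j+\theta_jy_j\|^2+\big\|\Pi_{\mathcal K}(x_j-c_j,\ q_j+\theta_j'y_j)\big\|^2\Big).$$
The function $\frac12\|\Pi_{\mathcal K}\|^2$ is convex with gradient $\Pi_{\mathcal K}$. This gradient equals $(x,v)$ if $\|v\|\le x$, and it vanishes if $\|v\|\le-x$. Thus $\varphi_0$ is convex, and its gradient is $4s$-Lipschitz and vanishes at $0$.

**Sensors.** Put $d_0=y_0$ and $d_j=\pi_j(y_j)-R_j+\delta_j/4$ for $1\le j\le J$. *Sensor $j$* is the convex function $H_j(\lambda_jd_{j-1}-x_j)$, where
$$\lambda_j=18/\sqrt{K_j},\qquad H_j'(u)=\min\{\max\{su,0\},r_j\}.$$
Its gradient in $y_{j-1}$ always has norm at most
$$\lambda_jr_j=18s\delta_{j-1}/K_j.\tag{9}$$

**Seeds.** For $j\le J$, let $t_j^-=t_j-K_j/2$. Let $v_j=(y,q)$, where $y=K_1^{-7}Y_j(t_j^-)$ and $q_k=\beta_{jk}y_k$. Then $\|v_j\|\le K_1^{-6}$. With $\varpi=1-\mu+\mu^2$ and $h_j=(1-\mu)\varpi^{t_j^--1}$, put
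$$\psi_j=\Big(1-\frac{4(h-h_j)^2}{\mu^4}\Big)_+^3\ \|v_j\|\sin\frac{\langle v_j,(y_j,q_j)\rangle}{\|v_j\|}.$$
Since $t_j^-\le8K_1$, we have $\varpi^{t_j^--1}\ge1/2$. The intervals $|h-h_j|\le\mu^2/2$ are disjoint and do not contain $0$. The Hessian of $\sum_j\psi_j$ therefore has norm $O(K_1^{-6}\mu^{-4})=O(\mu^2)$, which is at most $\mu$.

**Odd rounds.** Define
$$\varphi_1=\frac\mu2h^2+\sum_{j=1}^J\Big(\frac s2\|q_j\|^2+\frac12\sum_k\operatorname{Re}\alpha_{jk}\,|y_{jk}|^2-\psi_j\Big)+\sum_{j=1}^{J+1}H_j(\lambda_jd_{j-1}-x_j).$$
Let $A$ multiply each $y_{jk}$ by $i\operatorname{Im}\alpha_{jk}$ and send the other coordinates to zero.

The quadratic part of $\varphi_1$ is $\mu$-strongly convex in all variables occurring in the $\psi_j$. Hence $\varphi_1$ is convex. Its gradient vanishes at $0$, where every $d_j\le0$. The sensors involve disjoint sets of variables and $\lambda_j\le1$, so $\nabla\varphi_1$ is $4s$-Lipschitz. Finally, $\|A\|\le s$. This proves part (a).

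### B.4 The trajectory

**The timer.** By induction, $h(t)=\varpi^t$, and the odd-round queries have $h=\varpi^t$ and $h=(1-\mu)\varpi^t$. Indeed, exactly one of these values equals $h_j$. All others are at distance at least $\mu^2\varpi^{t_j^--1}\ge\mu^2/2$ from it. Thus $\partial_h\psi_j=0$ at every odd-round query, and $\psi_j$ acts only at the second query of the odd round of period $t_j^--1$.

Until then, $(y_{j'},q_{j'})$ and $x_{j'+1}$ stay zero for all $j'\ge j$. This holds because $\Pi_{\mathcal K}(x,0)=(x_+,0)$ and $d_{j'}<0$ when $y_{j'}=0$. Consequently,
$$(y_j,q_j)(t_j^-)=v_j.\tag{10}$$

**The oscillating coordinate.** Fix $j\le J+1$. While $(y_j,q_j)=0$, an even round maps $x=x_j$ to
$$\Phi(x)=x-G(x-G(x)),\qquad G(x)=sx+s(x-c)_+.$$
The function $\Phi$ fixes $0$ and has slopes in $[0,1-s/2]$. Put $\xi=c+\frac{(1+s)r}{2(1-2s)}$. Direct substitution gives
$$c+r/2\le\xi\le2r/s,\qquad\xi-G(\xi)=r/s=c-r/2,\qquad\Phi(\xi)+r=\xi.\tag{11}$$
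The $x$-component of $F^1$ lies in $[-r,0]$. So, as long as even rounds act on $x$ by $\Phi$, both $x(t)$ and its values at odd-round queries lie in $[0,\xi]$. At such a query,
$$d_{j-1}\ge\delta_{j-1}/6\quad\Longrightarrow\quad\lambda_jd_{j-1}-x\ge r/s\quad\Longrightarrow\quad H_j'=r.\tag{12}$$

**Lemma 6** *For $1\le j\le J+1$, we have $d_{j-1}\ge\delta_{j-1}/6$ at both odd-round queries of every period $t\in[t_j-K_j,t_j)$.*

*Proof.* By (9), $y_0$ moves by at most $72s$ in the first $t_1=4K_1$ periods, including at the queries. This proves the case $j=1$. Assume the claim for some $j\le J$, and write $x,y,q$ for $x_j,y_j,q_j$.

*Step 1: the oscillation settles.* By (12), $x(t+1)=\Phi(x(t))+r$ for $t_j-K_j\le t<t_j^-$. Since $K_j\ge s^{-4}$,
$$0\le\xi-x(t_j^-)\le(1-s/2)^{K_j/2}\cdot2r/s\le r/4.$$

*Step 2: the clock grows without activating sensor $j+1$.* We claim that, for $t_j^-\le t\le t_j$,
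$$y(t)=e^{g(t-t_j)}Y_j(t),\quad q_k(t)=\beta_ky_k(t),\quad\xi-r/4\le x(t)\le\xi,\quad x_{j+1}(t)=0.\tag{13}$$
This holds at $t_j^-$ by (10), because $e^{-gK_j/2}=K_1^{-7}$. Suppose that it holds at some $t<t_j$.

At the first query of the even round,
$$\|q+\theta'y\|\le(\theta'+2\theta)R\le4\theta R/s=r/4\le x-c.$$
So $\Pi_{\mathcal K}$ acts as the identity. The $x$-component of $F^0$ is $G(x)$, and its $(y,q)$-component is
$$s(\theta,1)(q+\theta y)+s(\theta',1)(q+\theta'y).$$

At the second query, $q+\theta y$ therefore takes the value $W$ of (8), coordinate by coordinate. The vector $q+\theta'y$ takes the value
$$(1-s-s\theta'^2)(q+\theta'y)-s(1+\theta\theta')(q+\theta y),$$
whose norm is at most $(\theta'+3\theta)R\le r/4$. By (11), the $x$-coordinate of this query is at most $c-r/2$. So $\Pi_{\mathcal K}$ vanishes there. The even round thus acts by $\Phi$ on $x$ and by $E$ on each $(y_k,q_k)$. It moves $y$ by $O(gR)$ and leaves $x_{j+1}=0$.

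We have $4K_{j+1}\le t_{j+1}-t\le K_j$, so Lemma 4 gives $d_j\le-\delta/12$ at $y(t)$. By (7), the first odd-round query is within $O(s\delta)$ of $y(t)$. Hence $d_j<0$ there, and sensor $j+1$ has zero gradient. The second query is then a further $O(R/K_{j+1})=O(s\delta)$ away, so the same holds there.

The odd round therefore multiplies $y_k$ by $\zeta_k$ and $q_k$ by $1-s+s^2$, and it leaves $x_{j+1}=0$. By (12), it adds $r$ to $x$. Lemma 5 and (11) now give (13) at $t+1$.

*Step 3: the hands align.* Let $v=(x,q)$. We show that, for $t_j\le t\le t_{j+1}$,
$$\|v(t)\|\le4r/s,\qquad\|y(t)-Y_j(t)\|=O\big((t-t_j)s\delta/K_{j+1}\big).\tag{14}$$
This holds at $t_j$ by (13). Suppose that it holds at $t<t_{j+1}$. Since $t-t_j\le4K_{j+1}$, we have $\|y(t)\|\le2R$.

Put $\bar G(v)=sv+s\Pi_{\mathcal K}(v-(c,0))$. This is the gradient of an $s$-strongly convex, $2s$-smooth function, and $\bar G(0)=0$. Hence $\|v-\bar G(v)\|\le(1-s)\|v\|$.

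Consider the region $\|v\|\le5r/s$, $\|y\|\le3R$, in which $\theta'\|y\|\le r$. There the $v$-component of $F^0$ is $\bar G(v)+O(sr)$. Its $y$-component has norm at most
$$2s\theta'(\|v\|+r)=O(\theta r/s)=O(s\delta/K_{j+1}),$$
by (7). The second even-round query changes $v$ by $O(r)$, so both queries lie in this region. The even round thus maps $v$ to $v-\bar G(v)+O(sr)$, whose norm is at most
$$4r/s-4r+O(sr)\le4r/s-r.$$
The odd round contracts $q$ and moves $x$ by at most $r$. This preserves the first bound in (14).

The even round moves $y$ by $O(s\delta/K_{j+1})$. By (9), the odd round maps $y$ to $\operatorname{diag}(\zeta_k)y+O(s\delta/K_{j+1})$. Lemma 5 and (7) give
$$y(t+1)=\operatorname{diag}(e^{i\omega_k})\,y(t)+O(s\delta/K_{j+1}).$$
The constant here is absolute, since we used only $\|v(t)\|\le4r/s$ and $\|y(t)\|\le2R$. This proves (14).

For $t\in[t_{j+1}-K_{j+1},t_{j+1})$, both odd-round queries are within $O(s\delta)$ of $Y_j(t)$, by (7), (9) and (14). Lemma 4 then gives $d_j\ge\delta/4-\delta/24-O(s\delta)\ge\delta/6$. $\square$

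### B.5 The size of the residual

Take $\tau=2t_{J+1}-1\ge2K_1$. By Lemma 6 and (12), the $x_{J+1}$-component of $F^1(z_\tau)$ is $-r_{J+1}$. From the definitions and (6),
$$\frac{R_j}{\delta_{j-1}}=\frac{s^{5/2}}{16\sqrt{28\ell}}\ge\frac1{85\ell^3},\qquad m_j\le\ell,\qquad\prod_{j=1}^Jb_j^2\le4^JB^7.$$
Since $\ell\ge340$ and $s\ge B^{-1/2}$,
$$\|F^1(z_\tau)\|\ge r_{J+1}=s\delta_J/\sqrt B\ge B^{-8}\ell^{-5J}.\tag{15}$$

Given $d\ge480$ and $M\ge M_0:=B_0^{160}$, let $J$ be the largest integer with $15\cdot2^J\le d$ and $B_0^{J2^J}\le M$. Then $J\ge5$. Let $B$ be the least even integer with $B\ge M^{2^{-J}}$, and add unused coordinates to reach dimension $d$. We have
$$B_0^J\le B\le2M^{2^{-J}},\qquad K_1\ge M,\qquad2^J\le\log M,\qquad\ell\le2\log M.$$
By maximality of $J$, either $B\le2M^{30/d}$ or $B\le2B_0^{2J+2}$. In both cases, (15) is at least $M^{-240/d}e^{-C(\log\log M)^2}$, with $C$ depending only on $s$. $\square$

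## C Proofs of the Lower Bounds

We use three reductions.

*Scaling.* Multiplying the operators by $\eta$ reduces to step size $1$. Replacing $F(z)$ by $cF(z/c)$ scales the trajectory and the residuals by $c$ and preserves Lipschitz constants.

*Residuals.* Consider an unconstrained EG step $z\mapsto z^+$ with a $\frac14$-Lipschitz operator. Then $\|w-z\|=\|F(z)\|$ and $\|z^+-z\|\le\frac54\|F(z)\|$. So both $\|F(w)\|$ and $\|F(z^+)\|$ are at least $\|F(z)\|/2$.

*Padding.* For EG, use the period $(F^0,F^1,0,\dots,0)$. For OG, use $(0,F^0,0,F^1,0,\dots,0)$. A round with the zero operator gives $w_t=z_{t+1}=z_t$, so the next OG step is an EG step. Both algorithms thus reproduce the alternating EG trajectory.

### C.1 Proof of Theorem 2

Apply Lemma 3 with $\sigma=\min\{\eta L,1/4\}$, $d=\lfloor n/2\rfloor$ and $M=\lceil T/p\rceil$. Consider the convex-concave functions
$$f^0(x,y)=\varphi_0(x)-\varphi_0(y),\qquad f^1(x,y)=\varphi_1(x)+\langle x,Ay\rangle-\varphi_1(y).$$
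Their gradient feedback is $\sigma$-Lipschitz and vanishes at $0$. On the diagonal $x=y$ it equals $(F^i(x),F^i(x))$. Hence EG started at $(z_0,z_0)$ runs two copies of the trajectory of Lemma 3. Add an unused coordinate if $n$ is odd.

After padding, the round with the large residual has index at least $Mp\ge T$. Discard initial rounds so that its index is exactly $T$. This shifts the periodic sequence and, by (3), does not increase the initial distance. Rescaling and $240/d\le500/n$ give the theorem, with constant factors absorbed by increasing $C$. $\square$

### C.2 Proof of Theorem 3

Any continuous $F:\mathbb R^n\to\mathbb R^n$ is the gradient feedback of an $n$-player game: take $f^{(i)}(z)=\int_0^{z_i}F_i(u,z_{-i})\,du$. By the reductions, it suffices to construct a suitable pair of alternating operators for EG with step size $1$. We nest the examples of Lemma 3 at smaller and smaller scales.

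Let $\sigma=\frac14\min\{\eta L,\frac14\}$. Call a pair $(H^0,H^1)$ *admissible* if both operators are monotone and $4\sigma$-Lipschitz, and both equal $\mu z$ on some ball $\|z\|\le\varrho$, where $\varrho>0$ and $0<\mu\le\sigma$.

For an admissible pair, each EG step is the identity minus a contraction, so it is a bijection. For $z\neq0$, the Lipschitz bound and (3) give
$$\|z\|/2\le\|z^+\|\le\|z\|,\qquad\|z\|/2<\|w\|\le2\|z\|.\tag{16}$$
Monotonicity gives $\|H^i(z)\|\ge\mu\min\{\|z\|,\varrho\}$. By (3), every nonzero trajectory therefore tends to $0$ forward in time and is unbounded backward in time.

*Step 1: cutting off an example.* Fix $\mu\in(0,\sigma]$ and put $\Lambda=4e^{1/\mu}$. Take $F^0,F^1$ from Lemma 3 with $d=n$, and let $\rho_M$ be the lower bound in that lemma.

For $0<\mu'<\mu$, let $\chi(u)$ be continuous and piecewise linear in $\log u$, as follows. It is zero up to $\mu'e^{-1/\mu'}$, rises to $1$ at $\mu'$, equals $1$ up to $4$, and falls to zero at $\Lambda$, after which it stays zero. Define
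$$\tilde F^i(z)=\chi(\|z\|)F^i(z)+\mu'z+(\mu-\mu')U(z),\qquad U(z)=\min\{2(\|z\|-2)_+,\|z\|\}\frac z{\|z\|}.$$
The map $U$ is monotone and $2$-Lipschitz. It vanishes for $\|z\|\le2$ and is the identity for $\|z\|\ge4$.

Differentiating $\chi$ contributes a matrix of norm at most $\sigma\mu'$ to the Jacobian where $\chi$ rises. Where $\chi$ falls, the norm is at most $\sigma\mu$. The last two terms of $\tilde F^i$ contribute $\mu'I$ and $\mu I$ in these two regions. So almost everywhere the Jacobian has positive semidefinite symmetric part and norm at most $4\sigma$. The pair is therefore admissible, and it equals $\mu z$ for $\|z\|\ge\Lambda$.

As $\mu'\to0$, $\tilde F^i\to F^i$ uniformly on $\|z\|\le2$. This ball contains all queries made from the initial point of Lemma 3. For small $\mu'$, the new trajectory thus satisfies $\|\tilde F^1(\tilde z_\tau)\|\ge\rho_M/2$. Extend it backward in time. By (16), there is an even $t''$ with $2\Lambda\le\|\tilde z_{-t''}\|\le8\Lambda$.

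*Step 2: inserting it.* Start with $H^0=H^1=\sigma I$ and any $z_0\ne0$. At stage $k$, we have an admissible pair with parameters $\mu,\varrho$ and trajectory $(z_t)$. Choose an even $t'$, later than all rounds selected so far, with $\|z_{t'}\|\le\min\{\varrho/2,1/k\}$.

Apply Step 1 with this $\mu$. Let $Q$ be a positive multiple $c$ of an orthogonal matrix such that $Q\tilde z_{-t''}=z_{t'}$. Then
$$\|z_{t'}\|/(8\Lambda)\le c\le\|z_{t'}\|/(2\Lambda).$$
Replace $H^i$ by $Q\tilde F^iQ^{-1}$ on the ball of radius $\|z_{t'}\|/2$. Both operators equal $\mu z$ on $\|z_{t'}\|/2\le\|z\|\le\varrho$. The Jacobian bounds therefore persist, and the new pair is admissible.

By (16), the rounds before $t'$ are unchanged, and from $t'$ on the trajectory is the image of $\tilde z$ under $Q$. In the odd round $T_k=t'+t''+\tau\ge M$,
$$\|H^1(z_{T_k})\|\ge\frac{\|z_{t'}\|}{16\Lambda}\,M^{-240/n}e^{-C(\log\log M)^2}.$$
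The first factor does not depend on $M$. We can thus choose $M$ so large that $T_k^{250/n}\|H^1(z_{T_k})\|\ge k$.

*Step 3: the limit.* The modifications take place on balls shrinking to $0$. The pairs therefore converge uniformly to a monotone, $4\sigma$-Lipschitz pair vanishing at $0$. Later stages do not alter the rounds up to $T_k$, so all the inequalities at the rounds $T_k$ hold for the limit pair.

Each limit operator is a positive multiple of the identity on spheres of arbitrarily small radius. By monotonicity, its only zero is $0$. The three reductions complete the proof. $\square$
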